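# The Bounded Knapsack Problem with Setups: Few Values and Small Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each item in the bounded knapsack problem with setups has three parameters: a setup, a unit contribution and a bound on its number of copies. The problem is known to be NP-hard when one parameter is the same for all items, and easy when two are. We replace equality by either of two restrictions, a fixed number of distinct values or polynomially bounded values, and classify every combination as polynomial or NP-hard. Two restricted parameters make the problem polynomial, with one exception: it is NP-hard for equal setups and polynomially bounded contributions. We also give a deterministic algorithm that uses $\tilde O(n+\Delta^2)$ arithmetic operations for $n$ items. Here $\Delta=\min\{A+M,\,CM,\,AC\}$, and $A$, $C$ and $M$ are the largest setup (taken to be at least 1), contribution and bound.

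Keywords: knapsack, setups, complexity, dynamic programming

## 1 Introduction

We are given a knapsack of capacity $b$ and $n$ items. Up to $m_i$ copies of item $i$ can be packed, each taking one unit of capacity and earning $c_i$. If any copy is packed, a setup takes another $a_i$ units. All data are nonnegative integers, and the problem is

$$
\begin{aligned}
(P)\qquad &\text{Maximize } && z=\sum_{i=1}^n c_ix_i\\
&\text{subject to } && \sum_{i=1}^n (x_i+a_iy_i)\le b,\\
&&& 0\le x_i\le m_iy_i,\quad x_i \text{ integer},\quad y_i\in\{0,1\},\qquad i=1,\dots,n.
\end{aligned}
$$

Let $A=\max\{1,\max_i a_i\}$, $C=\max_i c_i$ and $M=\max_i m_i$.

Sural, Van Wassenhove and Potts [15] study $P$ because of its role in capital budgeting, scheduling and lot sizing. They show that it is NP-hard if all $a_i$, all $c_i$ or all $m_i$ equal 1. They solve it in $O(n)$ time if two of the three parameters are constant over the items. Their results leave open how far beyond constant parameters the easy side extends.

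McLay and Jacobson [11] give pseudo-polynomial dynamic programs and an approximation scheme for a more general model. Goldberg, Poss and Marmor [7] give a pseudo-polynomial method for a closely related convex knapsack problem. For the ordinary 0-1 knapsack problem with largest weight, or largest profit, $W$, Bringmann [2] and Jin [8] obtain the bound $\tilde O(n+W^2)$. Subquadratic bounds in $W$ are now available for polynomially bounded data; see Zhou [18]. Etscheid et al. [5] show that the 0-1 problem is fixed-parameter tractable (FPT) in the number of distinct weights.

Problem $P$ is also a multiple-choice knapsack problem with $N=n+\sum_i m_i$ alternatives [15]. Through this transformation, the algorithm of Pawlewicz [13] solves $P$ in time $O(N+(A+M)^4)$ or $O(N+(CM)^4)$. The randomized algorithm of Vaughn [16] takes time $\tilde O(N+(A+M)^3)$. None of these bounds is polynomial in the input length when the $m_i$ are large.

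In this paper, a parameter ($a$, $c$ or $m$) is called *few* if it takes at most $k$ distinct values. It is called *small* if its values are at most $n^\gamma$, for a fixed $\gamma>0$. Table 1 gives our results when two parameters are restricted and the third is arbitrary. Together with [15], they classify every combination of restrictions for fixed $k$ (Theorem 5).

**Table 1** Complexity of $P$. "Polynomial" means polynomial for fixed $k$. FPT and W[1]-hardness refer to the parameter $k$.

| pair | few, few | few, small | small, few | small, small |
|---|---|---|---|---|
| $a,c$ | FPT | NP-hard for $k=1$ | polynomial; W[1]-hard | $\tilde O(n+(AC)^2)$ |
| $a,m$ | FPT | polynomial | polynomial | $\tilde O(n+(A+M)^2)$ |
| $c,m$ | FPT | polynomial; W[1]-hard | polynomial; W[1]-hard | $\tilde O(n+(CM)^2)$ |

The last column counts arithmetic operations and comparisons on numbers of polynomial length, and $\tilde O$ hides powers of the logarithm of its argument. Its first entry depends on neither $b$ nor $M$. We know of no earlier polynomial algorithm for that case. The other two entries lower the exponents of [13, 16] for problem $P$ and replace $N$ by $n$.

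Section 2 establishes the borderline between hard and easy cases. Section 3 develops the algorithm for the last column, and Section 4 concludes.

## 2 Complexity analysis of problem *P*

Put $w_i=a_i+m_i$ and $p_i=c_im_i$. For a set $S$ of items we write $w(S)=\sum_{i\in S}w_i$, and similarly for other quantities. An item is *used* if $x_i>0$, *full* if $x_i=m_i$, and *partial* if it is used but not full. Some optimal solution has at most one partial item [15, Theorem 4]. The optimal value is denoted by $z^*$.

Let $u_i$ be the capacity taken by item $i$, so that $u_i=a_i+x_i$ if it is used and $u_i=0$ otherwise. Let $u_0$ be the idle capacity. Given a price $\rho$, put $d_i=p_i-\rho w_i$. A solution whose set of used items is $S$ has contribution

$$z=\rho b+d(S)-\sum_{i\in S}(c_i-\rho)(m_i-x_i)-\rho u_0. \tag{1}$$

### Hard cases

Our first reduction rests on the identity $\frac12+\frac1{12}=\frac13+\frac14$. Distinct prime denominators keep its gadgets apart, a device that Wojtczak [17] uses for knapsack problems with rational data.

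**Theorem 1** *Problem $P$ is NP-hard even if all setups are equal and $C=O(n\log n)$.*

**Proof.** Take an instance of Subset Sum, with positive integers $\alpha_1,\dots,\alpha_N$ and a target $0<T\le\alpha=\sum_g\alpha_g$. Let $\pi_1<\dots<\pi_N$ be the first $N$ primes above 7, and let $\Pi$ be their product. Put $K=(12\pi_N+5)\alpha$ and $a=12K\Pi$.

For each $g$ we create four items. Each has setup $a$, contribution $h+1$ and bound $a/h+\varepsilon$, where $(h,\varepsilon)$ runs through

$$(2\pi_g,\,0),\quad(12\pi_g,\,0),\quad(3\pi_g,\,4\alpha_g),\quad(4\pi_g,\,-3\alpha_g).$$

The capacity is $b=2Na+T+\sum_g 7a/(12\pi_g)$. All numbers are positive integers of polynomial length, and $C=12\pi_N+1=O(n\log n)$. We claim that $z^*\ge b$ if and only if the Subset Sum instance is solvable.

Take $\rho=1$, so that $d_i=h\varepsilon$. In units of $a/(12\pi_g)$, the four terms $a/h$ are $6,1,4,3$. Thus the first two items of gadget $g$ have 7 units together, and so do the last two. Both pairs have total $d$ equal to zero. Their totals of $\varepsilon$ are $0$ and $\alpha_g$, respectively.

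If some subset sums to $T$, pack the second pair fully for each $g$ in the subset, and the first pair for every other $g$. This fills the knapsack exactly and gives $z=b$.

Conversely, let a solution with $z\ge b$ use the set $S$. We have $c_i-1\ge1$ and $w(S)-b=\sum_{i\in S}(m_i-x_i)-u_0$. Hence (1) gives

$$|w(S)-b|\le d(S)\le 12\pi_N\alpha. \tag{2}$$

Let $n_g\in[0,14]$ be the number of units that $S$ takes from gadget $g$. Then $w(S)-b=KJ+\varepsilon(S)-T$, where

$$J=12\Pi(|S|-2N)+\sum_g(n_g-7)\,\Pi/\pi_g$$

is an integer and $|\varepsilon(S)-T|\le4\alpha$. By (2) and the choice of $K$, we must have $J=0$.

Reduction modulo $\pi_g\ge 11$ now shows that $n_g=7$ for every $g$. The only subsets of $\{6,1,4,3\}$ with sum 7 are the two pairs. Therefore $d(S)=0$, and (2) gives $\varepsilon(S)=T$. The gadgets in which $S$ takes the second pair solve the Subset Sum instance. ∎

Three further cases are hard when $k$ is allowed to grow.

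**Theorem 2** *Problem $P$ is W[1]-hard with parameter $k$ if (a) $c$ is few and $m$ is small, or (b) $m$ is few and $c$ is small, or (c) $c$ is few and $a$ is small. Under the Exponential Time Hypothesis, none of these cases is solvable in time $f(k)|I|^{o(k/\log k)}$ for any function $f$, where $|I|$ is the input length.*

**Proof.** In Partitioned Subgraph Isomorphism we are given a pattern graph $H$ with $E$ edges and no isolated vertex. We are also given a host graph with one vertex class, labelled $1,\dots,\nu$, for each vertex of $H$. We must choose a vertex $v_i$ from each class so that $v_i$ and $v_j$ are adjacent for every edge $ij$ of $H$. This problem contains Multicoloured Clique and so is W[1]-hard with parameter $E$ [6]. Under the hypothesis, it has no algorithm with running time $f(H)\nu^{o(E/\log E)}$ [10].

Following the usual vertex-and-edge encoding [6], we form one list of numbers for each vertex and each edge of $H$. Let $\theta=\nu+1$. The list of vertex $i$ consists of $\theta^4+v$ for $v=1,\dots,\nu$. The list of edge $ij$, with $i<j$, contains $\theta^6-u-\theta v$ whenever vertex $u$ of class $i$ is adjacent to vertex $v$ of class $j$.

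Suppose that we pick $n_\tau$ numbers with sum $\sigma_\tau$ from each list $\tau$. Consider the equations

$$\sigma_i+\theta\sigma_j+\sigma_{ij}=\theta^4+\theta^5+\theta^6\qquad\text{for all edges } ij \text{ of } H. \tag{3}$$

The left-hand side differs from $(n_i+\theta n_j+\theta^2n_{ij})\theta^4$ by at most $\nu^3(\nu+2)<\theta^4$. Since $n_i,n_j<\theta$, equation (3) forces $n_i=n_j=n_{ij}=1$. It then reads $v_i+\theta v_j=u+\theta v$, which means that $u=v_i$ and $v=v_j$. So (3) is solvable exactly when the required vertices exist.

Let $Z$ exceed all possible values of both sides of (3). Multiply the equations by $Z,Z^2,\dots,Z^E$ and add them. We obtain one equivalent equation $\sum_\tau\omega_\tau\sigma_\tau=b$, with at most $3E$ integer multipliers $\omega_\tau\ge2$.

For each number $\alpha$ in a list with multiplier $\omega$, create an item whose triple $(a_i,c_i,m_i)$ is

$$\text{(a) } \big((\omega-1)\alpha,\ \omega,\ \alpha\big),\qquad \text{(b) } \big((\alpha-1)\omega,\ \alpha,\ \omega\big),\qquad \text{(c) } \Big(\alpha,\ \frac{\rho\omega}{\omega-1},\ (\omega-1)\alpha\Big).$$

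Here $\rho=\prod_\tau(\omega_\tau-1)$ in case (c), and we put $\rho=1$ in the other cases. In each case $w_i=\omega\alpha$, $d_i=0$ and $c_i>\rho$. By (1), $z^*\ge\rho b$ if and only if $w(S)=b$ for some $S$, that is, if and only if (3) is solvable.

The few parameter has at most $3E$ values, and the small one is at most $\theta^6\le n^6$. For $\gamma<6$, add polynomially many items with zero contribution. ∎

### Easy cases

The next proof extends the integer programming approach of Etscheid et al. [5].

**Theorem 3** *If two parameters are few, then $P$ is solvable in time $f(k)|I|^{O(1)}$ for a computable function $f$.*

**Proof.** Divide the items into at most $k^2$ types according to the values of the two parameters. Relax $y_i$ to $[0,1]$, but require $n_\tau=\sum_{i\in\tau}y_i$ to be an integer for each type $\tau$.

If $a$ and $c$ are few, introduce integers $X_\tau$ with $0\le X_\tau\le\sum_{i\in\tau}m_iy_i$. Maximize $\sum_\tau c_\tau X_\tau$ subject to $\sum_\tau(X_\tau+a_\tau n_\tau)\le b$. A solution stays feasible when $y$ is moved onto the $n_\tau$ items of largest bound in each type. Hence this program solves $P$.

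In the other two cases, try each item $j$ as a used item, with all other used items full, and also consider the empty solution. Remove $j$ from its type and introduce an integer $x_j\in[1,m_j]$. Maximize $c_jx_j+\sum_{i\ne j}p_iy_i$ subject to $a_j+x_j+\sum_{i\ne j}w_iy_i\le b$. Within a type, either $w_i$ or $p_i$ is constant. So $y$ can be moved, without loss, onto the $n_\tau$ items of largest $p_i$ or smallest $w_i$, respectively.

Each program has $O(k^2)$ integer variables, and Lenstra's algorithm for mixed integer programs [9] gives the bound. ∎

**Theorem 4** *Suppose that one parameter is few and another is small, but exclude the pair in which $a$ is few and $c$ is small. Then $P$ is solvable in time $n^{O(k)}|I|^{O(1)}$.*

**Proof.** If the pair consists of $a$ and $m$, then $w(S)$ takes at most $(n+1)^k(n^{1+\gamma}+1)$ values over all sets $S$. If it consists of $c$ and $m$, then $p(S)$ takes at most $(n^{1+\gamma}+1)^k$ values.

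In either case, try each item $j$ as the only one that may be partial. Process the other items one at a time, keeping the undominated pairs $(w(S),p(S))$, as in Nemhauser and Ullmann [12]. Every list has length $n^{O(k)}$. Complete each feasible pair with as many copies of $j$ as fit, and keep the best result.

It remains to treat small $a$ and few $c$. For each contribution value and each $\sigma\le n^{1+\gamma}$, find the largest total bound of a set of items with that contribution and total setup at most $\sigma$. This is a 0-1 knapsack problem of capacity $\sigma$. Now enumerate the allocations of setup capacity to the $k$ values. For each feasible allocation, fill the remaining capacity in nonincreasing order of contribution. ∎

Combining these results with Theorem 6 of the next section gives the borderline.

**Theorem 5** *Fix $k\ge1$ and $\gamma>0$, and declare each of $a$, $c$ and $m$ to be few, small or unrestricted. The resulting special case of $P$ is NP-hard if at most one parameter is restricted, or if $a$ is few, $c$ is small and $m$ is unrestricted. Every other case is solvable in polynomial time.*

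**Proof.** A parameter that equals 1 for all items is both few and small. So the first group of hard cases follows from Section 2 of [15], after the rational contributions used there are scaled to integers. The last hard case follows from Theorem 1, after padding with items of the same setup and zero contribution.

All other cases with exactly two restricted parameters are covered by Theorems 3, 4 and 6. If all three parameters are restricted, then two are few or two are small, and Theorem 3 or 6 applies. ∎

## 3 An algorithm for two small parameters

We delete items with $p_i=0$. We assume that $\sum_iw_i>b$, since otherwise all copies fit.

### Upper bound

Number the items in nonincreasing order of $q_i=p_i/w_i$. Let $G=\{1,\dots,r-1\}$ be the longest prefix with $w(G)\le b$. Put $\bar b=b-w(G)<w_r$ and $\rho=q_r$. The linear programming bound is

$$U=p(G)+\rho\bar b=\rho b+\sum_i\max\{d_i,0\}.$$

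Packing $G$ fully, together with $\max\{0,\bar b-a_r\}$ copies of item $r$, earns at least $U-\rho a_r$.

Define the loss of item $i$ as $\ell_i=\max\{d_i,0\}-(c_ix_i-\rho u_i)$. It is nonnegative, because $c_ix-\rho(a_i+x)$ is linear in $x$, is nonpositive at $x=0$ and equals $d_i$ at $x=m_i$. Writing $\Lambda=AC$, we see that every optimal solution satisfies

$$\rho u_0+\sum_i\ell_i=U-z^*\le\rho A\le\Lambda. \tag{4}$$

Let $\lambda=\lceil\rho\rceil$, so that $\lambda\le c_r\le C$. Call an item *low*, *middle* or *high* according as $c_i<\lambda$, $c_i=\lambda$ or $c_i>\lambda$. No item $i\le r$ is low. The next lemma combines reduced-cost fixing, as in Dembo and Hammer [4], with an exchange argument.

**Lemma 1** *In every optimal solution:*

*(a) the idle capacity and the setups of used low items total at most $A$;*

*(b) at most $\Lambda$ copies of low items are packed;*

*(c) every high item with $m_i>2\Lambda$ has $x_i\ge m_i-\Lambda$.*

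**Proof.** A used low item has $c_i<\rho$, and hence $\ell_i\ge\rho a_i$. So (a) follows from (4).

For (b), suppose that $X>\Lambda$ low copies are packed. Some item $i\le r$ is not full, and it has $c_i\ge\lambda$ and $q_i>\lambda-1$. If $i$ is used, replacing one low copy by a copy of $i$ improves the solution. Otherwise, put $x=\min\{m_i,X-a_i\}$ and replace $a_i+x$ low copies by $x$ copies of $i$. The gain is at least $c_ix-(\lambda-1)(a_i+x)$. If $x=m_i$, this equals $w_i(q_i-\lambda+1)>0$. If $x=X-a_i$, it is at least $X-\lambda a_i>0$. Both contradict optimality.

For (c), we have $c_i-\rho\ge1$, so $d_i\ge m_i-\rho a_i>\Lambda$. By (4), item $i$ is used. Then $m_i-x_i\le(c_i-\rho)(m_i-x_i)=\ell_i\le\Lambda$. ∎

### Knapsack with one exceptional item

The algorithm calls an auxiliary problem $Q$. Its items have integer sizes $s_i\in[1,W]$ and rational values $v_i$ of either sign. They are numbered in nonincreasing order of $v_i/s_i$, and each has an affine function $f_i$. We are also given a prefix $G$, an integer $t$ with $|t-s(G)|\le4W$, and a table $\Phi$ whose entries are rational or $-\infty$. The problem is

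$$
\begin{aligned}
(Q)\qquad&\text{Maximize } && v(S)+f_j(e)+\Phi(\sigma)\\
&\text{subject to } && s(S)+e+\sigma=t,\qquad j\notin S,\\
&&& 0\le e\le s_j,\quad 0\le\sigma\le4W,\quad e,\sigma\text{ integer}.
\end{aligned}
$$

The *exceptional* item $j$ is part of the choice. We also allow the variant without $j$, $e$ and $f_j$.

Solving a 0-1 knapsack problem for each $j$ would cost an extra factor $n$. To avoid this, we adapt the proximity method of Chen et al. [3], Bringmann [2] and Jin [8]. The grouping by ranks below is modelled on [8], and the buffer argument on [2, 16]. We show that one partition serves for every $j$, and that all choices of $j$ can be evaluated together.

Let $L=\lceil\log_2 2n\rceil$ and $\beta=1500^2$. The following is a weakened form of Lemma 7 in the arXiv version of [2].

**Lemma 2** *Let $X$ and $Y$ be multisets of integers in $[1,W]$. Suppose that $|X|\le n$ and that no value occurs more than $\mu$ times in $X$. If $|X|^2\ge\beta L^3\mu W$ and the sum of $Y$ is at least $\beta L\mu W^2/|X|$, then some nonempty submultisets of $X$ and $Y$ have equal sums.*

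Call $G$ and its complement the two *sides*. Order each side by distance from the boundary between them, nearest first. The *rank* of an item is its position among the items of the same size on its side.

For a power of two $\mu$, the items of one side and one size with ranks in $[\mu,2\mu)$ form a *group*, provided there are any. The item of rank $\mu$ is its *leader*. For each side and each $\mu$, number the groups $1,2,\dots$ by the distance of their leaders from the boundary.

For a power of two $D$, the groups of this list numbered in $[D,2D)$ form a *part*. The part and its groups are said to have *scale* $D$. Note that $D\le W$. There are at most $2L$ parts, and thus at most $2LD$ groups, of scale $D$. Put

$$E_D=16\beta L^3W^2/D.$$

**Lemma 3** *If $Q$ is feasible, it has an optimal solution in which, for every part, the items of $S\triangle G$ in that part have total size at most $E_D$, where $D$ is the scale of the part.*

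**Proof.** Fix $j$, $e$ and $\sigma$ as in some optimal solution. Among the optimal sets $S$, take the one with lexicographically greatest incidence vector. It obeys the following rule.

> If a nonempty set of items outside $S\cup\{j\}$ entirely precedes a subset of $S$, then the two sets have different total sizes.

Indeed, exchanging two such sets of equal size would not reduce the value and would increase the incidence vector.

Let $S^+=S\setminus G$ and $S^-=G\setminus(S\cup\{j\})$. Since $|s(S)-s(G)|\le9W$, we have $|s(S^+)-s(S^-)|\le10W$.

Consider a part with parameters $\mu$ and $D$. It has at most $D\mu$ items, so the claim holds if $D^2\mu<16\beta L^3W$. Assume the opposite inequality. It implies $D\mu\ge4$, because $D\le W$.

Form a buffer from the items on the same side that have rank at most $\mu$ and the size of one of the groups $1,\dots,D$. Omit $j$ and the leader of group $D$. The buffer has at least $D\mu-2$ items, with at most $\mu$ of each size. All of them are nearer to the boundary than every item of the part.

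The buffer therefore contains a set $X$ of at least $D\mu/4$ items that lies either inside $S$ or outside $S$. We have $|X|^2\ge\beta L^3\mu W$. By Lemma 2, any set that has no positive subset sum in common with $X$ has size less than $4\beta LW^2/D\le E_D/4$. The rule shows that the following sets are of this kind.

- If the part is outside $G$ and $X$ is outside $S$: the items of $S^+$ in the part.
- If the part is outside $G$ and $X\subseteq S$: the whole of $S^-$.
- If the part is inside $G$ and $X\subseteq S$: the items of $S^-$ in the part.
- If the part is inside $G$ and $X$ is outside $S$: the whole of $S^+$.

Allow $10W$ for passing between $S^+$ and $S^-$, and $W$ for item $j$. In each case, the required total is at most $E_D/4+11W\le E_D$. ∎

**Lemma 4** *Both variants of $Q$ can be solved in $\tilde O(n+W^2)$ operations.*

**Proof.** Fix the solution of Lemma 3 and put $R_D=8LE_D$. Its changes from $G$ in all parts of scale at least $D$ have total size at most $R_D/2$. Also, $R_D/2\ge5W$.

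We work with tables $F(\delta)$. The index $\delta$ is $\sigma$ plus the net change in size, relative to $G$, over the groups processed so far. The entry is the best retained value of $\Phi(\sigma)$ plus the net change in value. Initially $F=\Phi$. A table of radius $R$ retains only the indices with $|\delta|\le R$.

The items of a group have equal size, so the best value of $l$ of them is a concave function of $l$. Adding a group to a table is therefore a $(\max,+)$-convolution with a concave sequence, carried out separately in each residue class modulo that size. For radius $R\ge W$, this takes $O(R)$ operations by matrix searching [1]; see [16, Lemma 2]. Adding all groups of scale $D$ at radius $R_D$ thus costs $O(LDR_D)=\tilde O(W^2)$.

For the variant without $j$, add all groups in decreasing order of scale, using radius $R_D$ at scale $D$. The fixed solution is never truncated. The answer is $v(G)+F(t-s(G))$.

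For the variant with $j$, try each of the $O(\log 2W)$ possibilities for the scale $D$ of the group containing $j$. First add the groups of all other scales, as above. Then reset the radius to $R_D$.

From this point on, the index of the fixed solution equals $t-s(G)-e$ minus its net change in the unprocessed groups. These groups all have scale $D$, so the index has absolute value at most $5W+R_D/2\le R_D$. The groups of scale $D$ can therefore be added in any order.

For each group $\Gamma$ of scale $D$, we compute a table $F_\Gamma$ that includes every group except $\Gamma$. To do so, split the list of these groups into halves, add one half and recurse on the other, and then do the reverse. Each group is added $O(\log(2LD))$ times, so the cost remains $\tilde O(W^2)$.

It remains to choose $j$ within $\Gamma$. Let its items have size $s$ and values $v_1\ge\dots\ge v_N$, and let $P(l)=v_1+\dots+v_l$. For $0\le l<N$, the best value of an exceptional item taken at size $e$, together with $l$ other items of $\Gamma$, is

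$$H(l,e)=\max\Big\{P(l)+\max_{j>l}f_j(e),\ \ P(l+1)+\max_{j\le l}\big(f_j(e)-v_j\big)\Big\}.$$

Let $l_0=|\Gamma\cap G|$, which is $0$ or $N$. We need only the $O(R_D)$ pairs with $|l-l_0|s\le R_D$ and $0\le e\le s$.

Each inner maximum is an upper envelope of lines. Evaluate the first envelope at the largest relevant $l$, and the second at the smallest, in $O(N\log 2N+s)$ operations. Each further value of $l$ adds one line and costs $O(s)$. Finally, maximize

$$v(G)-P(l_0)+H(l,e)+F_\Gamma\big(t-s(G)-(l-l_0)s-e\big)$$

over these pairs. The work over all groups is $\tilde O(n+W^2)$.

Every finite value computed belongs to a feasible solution, which is recovered by back pointers. One of these values is at least that of the fixed optimum. ∎

### Algorithm

We return to $P$ and the notation of Lemma 1. When only $A$ and $C$ are small, that lemma controls all items except the middle ones. Call a middle item *big* if $m_i>2\Lambda$. Solutions that use a big item will be found from a covering problem with small costs.

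We first reduce the number of low items. For each contribution value, merge the low items with zero setup into one. For each contribution value and each setup $a\ge1$, retain only the $\lfloor A/a\rfloor$ low items of largest bound. By Lemma 1(a), the low copies of any optimal solution can be moved to retained items without changing their contribution or taking more capacity.

There are $O(\Lambda\log2\Lambda)$ retained items. For $0\le u\le2\Lambda$, let $V(u)$ be their best contribution within capacity $u$. The usual recursion, with a sliding-window maximum, takes $O(\Lambda)$ operations per item. Hence $V$ is found in $\tilde O(n+\Lambda^2)$ operations. Put $\psi(u)=\lambda u-V(u)\ge0$.

Give each middle or high item the integer cost

$$\kappa_i=\lambda w_i-p_i=\lambda a_i-(c_i-\lambda)m_i\le\Lambda.$$

Let $N_0$ consist of those with $\kappa_i\le0$, and $N_1$ of those with $\kappa_i\ge1$. A *cover* is a pair $(S,u)$ such that $N_0\subseteq S\subseteq N_0\cup N_1$, the set $S$ contains a big item, $u\in\{0,\dots,2\Lambda\}$, and $w(S)+u\ge b$. Its *value* is $\lambda b-\kappa(S)-\psi(u)$.

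**Lemma 5** *(a) Any cover yields a feasible solution of $P$ whose contribution is at least the value of the cover.*

*(b) If some optimal solution uses a big item, then there is a cover of value $z^*$ with $\psi(u)\le3\Lambda$.*

**Proof.** (a) Suppose that the high items of $S$ have total weight above $b$. Items with $\kappa_i<0$ have $q_i>\lambda\ge\rho$, so they lie in $G$ and weigh at most $b$ together. Hence $S$ contains a high item with $\kappa_i\ge0$. This item has $m_i\le\lambda a_i\le\Lambda$, and so $w_i\le2\Lambda$.

Delete it from $S$. The value does not decrease. The inequality $w(S)+u\ge b$ persists, because $S$ also contains a big item, which weighs more than $2\Lambda$. Repeat until the high items of $S$ weigh at most $b$.

Now take all copies of the items in $S$, together with a packing that attains $V(u)$. Put $e=w(S)+u-b$. Remove $e$ copies of middle or low items, or all such copies if there are fewer. In both cases the result is feasible. Its contribution is at least

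$$p(S)+V(u)-\lambda e=\lambda b-\kappa(S)-\psi(u).$$

(b) Let $S$ consist of $N_0$ and the middle and high items used by the optimal solution. Let $u$ be the idle capacity plus the capacity taken by low items, and let $z'$ be the contribution of the low items. Then $w(S)+u\ge b$. By Lemma 1, $u\le A+\Lambda\le2\Lambda$ and $V(u)\ge z'$. By (4),

$$\psi(u)\le(\rho u-z')+(\lambda-\rho)u\le3\Lambda.$$

Each $i\in S$ satisfies $\lambda u_i-c_ix_i\ge\kappa_i$, whether or not it is used. Therefore

$$z^*=\lambda b-\sum_{i\in S}(\lambda u_i-c_ix_i)-(\lambda u-z')\le\lambda b-\kappa(S)-\psi(u).$$

Equality follows from (a). ∎

**Theorem 6** *Problem $P$ can be solved deterministically in $\tilde O(n+\Delta^2)$ arithmetic operations and comparisons, where $\Delta=\min\{A+M,\,CM,\,AC\}$.*

**Proof.** We give a procedure for each term of the minimum. The empty solution is always kept as a candidate, so we may assume that $z^*>0$.

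*Case $\Delta=A+M$.* Solve $Q$ with $W=\Delta$, prefix $G$, and

$$s_i=w_i,\qquad v_i=p_i,\qquad f_j(e)=c_j(e-a_j),\qquad t=b,\qquad\Phi\equiv0.$$

A solution of $Q$ gives a packing of at least the same value, in which $S$ is full and $x_j=\max\{0,e-a_j\}$. Conversely, take an optimal packing with at most one partial item. Its idle capacity is less than $W$, since otherwise another item could be made full. It gives a solution of $Q$ in which $j$ is the partial item, or any used item if none is partial.

*Case $\Delta=CM$.* We exchange the roles of weight and profit, as in [14]. Since $p(G)\le z^*\le p(G)+\Delta$, it suffices to perform a binary search over the positive integers $z$ in this range. To test $z$, solve $Q$ with $W=\Delta$, prefix $G$, and

$$s_i=p_i,\qquad v_i=-w_i,\qquad f_j(e)=-a_j-e/c_j,\qquad t=z.$$

Set $\Phi(0)=0$, and $\Phi=-\infty$ elsewhere. The ratios $v_i/s_i=-1/q_i$ are in the required order.

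If the optimum of $Q$ is at least $-b$, pack $S$ fully and set $x_j=\lceil e/c_j\rceil$. This earns at least $z$, and it is feasible because $b$ is an integer. Conversely, let $z\le z^*$. List the used items of an optimal packing with the partial item last, and cut the list where the contribution reaches $z$. This gives a solution of $Q$ with value at least $-b$.

*Case $\Delta=AC=\Lambda$.* We run two procedures and keep the better packing.

The first procedure deletes the big items and caps the bounds of low items at $\Lambda$. For each high item with $m_i>2\Lambda$, it packs the setup and $m_i-\Lambda$ copies in advance, leaving an item with zero setup and bound $\Lambda$. By Lemma 1, this preserves every optimal solution that uses no big item. All remaining bounds are at most $2\Lambda$, so the first case solves the reduced instance in $\tilde O(n+\Lambda^2)$ operations.

The second procedure, needed only if big items exist, searches for a cover. It performs a binary search over the integers $z\in[U-\Lambda,U]$, a range that contains $z^*$ by (4). To test $z$, solve $Q$ on the items of $N_1$, with $W=\Lambda$, prefix $G\cap N_1$, and

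$$s_i=\kappa_i,\qquad v_i=w_i,\qquad t=\lambda b-\kappa(N_0)-z,\qquad\Phi(\sigma)=\max\{u\le2\Lambda:\psi(u)\le\sigma\}.$$

If $N_0$ contains a big item, use the variant without an exceptional item. Otherwise, take $\Omega>\sum_iw_i+2\Lambda$. Set $f_j(e)=w_j-\Omega(\kappa_j-e)$ for big $j$, and $f_j\equiv-\Omega$ for all other $j$. The test succeeds if the optimum of $Q$ is at least $b-w(N_0)$. The choice of $\Omega$ ensures that, in a successful solution, any exceptional item is big and has $e=\kappa_j$.

This is a valid instance of $Q$. The ratios $v_i/s_i=1/(\lambda-q_i)$ are in the required order. An item of $N_0$ outside $G$ has $\lambda\le q_i\le\rho$, and so has zero cost. Hence $\kappa(G)=\kappa(N_0)+\kappa(G\cap N_1)$. Since $U=\lambda b-\kappa(G)-(\lambda-\rho)\bar b$, we obtain

$$t-\kappa(G\cap N_1)=(U-z)+(\lambda-\rho)\bar b.$$

This lies in $[0,2\Lambda]$, because $(\lambda-\rho)\bar b\le(\lambda-\rho)w_r=\kappa_r\le\Lambda$.

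Suppose that the test succeeds. The selected items, together with $N_0$ and $u=\Phi(\sigma)$, form a cover of value at least $z$. By Lemma 5(a), we obtain a packing that earns at least $z$.

Conversely, suppose that some optimal solution uses a big item and that $z\le z^*$. Take the cover $(S,u)$ of Lemma 5(b), and put

$$\sigma=t-\kappa(S\setminus N_0)=\psi(u)+z^*-z.$$

Then $\psi(u)\le\sigma\le4\Lambda$, so $\Phi(\sigma)\ge u$ and the test succeeds. Thus the binary search finds $z^*$ whenever an optimal solution uses a big item.

Each case makes $O(\log2\Delta)$ calls to Lemma 4, with $W=O(\Delta)$. ∎

In particular, unit setups allow the bound $\tilde O(n+C^2)$, whatever the $m_i$ and $b$ may be. Unless $\mathcal P=\mathcal{NP}$, the hardness of unit setups shown in [15] therefore requires superpolynomial integer contributions, and Theorem 1 requires a superpolynomial common setup.

## 4 Concluding remarks

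We have classified $P$ when each parameter is unrestricted, takes a fixed number of values, or is polynomially bounded. Restricting two parameters gives a polynomial problem, except for few setups with small contributions. When two parameters are small, the running time is nearly linear in $n$ and nearly quadratic in $\Delta$. On the cases with two constant parameters, the $O(n)$ method of [15] remains the fastest.

Two questions are left open. First, when one of $a$ and $m$ is few and the other is small, Theorem 4 gives a polynomial algorithm for fixed $k$, but we do not know whether the problem is FPT. Second, Theorem 6 matches the exponent of [2, 8] for the 0-1 knapsack problem, but not the subquadratic exponent of [18]. A subquadratic algorithm for $Q$ would carry over to all three cases of the theorem, provided that the table $V$ can be computed equally fast.
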